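\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Covert Communication over Generalized Gaussian Noise
of Shape $p\le 1$: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouette, Luzzi, and Wang showed that the square-root scaling constant of
covert communication over memoryless generalized Gaussian noise of shape $p$
is at most $\sqrt{2/p}$, with equality for $0<p\le1$. In their model the
receiver and the eavesdropper see the same output, the key length is
unrestricted, and covertness is measured by the Kullback-Leibler divergence.
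We give a short, elementary proof of both statements. Earlier proofs of the
equality rely on the theorem that the noise is self-decomposable. Ours uses a
bounded on-off input, obtained from a quadratic minimization and one
convexity inequality. The upper bound takes a single change of measure.
\end{abstract}

\section{Introduction}

In covert communication, a sender must reach a receiver while keeping the
channel output statistically close to pure noise. Over additive white
Gaussian noise (AWGN), the number of nats that can be sent in $n$ channel
uses is then of order $\sqrt n$ \cite{bash}. The scaling constant $L$ was
found for discrete memoryless channels in \cite{wwz,bloch} and for the AWGN
channel in \cite{wwz}.

Bouette, Luzzi, and Wang \cite[Theorems 2 and 3]{blw} proved that generalized
Gaussian noise of shape $p$ has $L\le\sqrt{2/p}$, with equality when
$0<p\le1$. Their input makes the output an exact dilation of the noise. The
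existence of that input is the main difficulty. It is the statement that the
noise is \emph{self-decomposable}, and they import it from
\cite[Theorem 6]{dytso}; see \cite{bondesson} for the surrounding theory of
infinitely divisible laws. Their later treatment of general noise takes the
existence of a corresponding input as a hypothesis
\cite[Assumption 1]{blw2}, which for generalized Gaussian noise is again
self-decomposability.

We prove the same results without this property. It is enough to perturb the
noise density in approximately the right direction, and an on-off input can
do so. The only real task is to write $(1+|y|^p)e^{-|y|^p}$ on a long
interval as a positive mixture of shifts of $e^{-|y|^p}$, without
overshooting elsewhere. This follows from a convexity property in the
variable $|y|^p$ (Lemma~\ref{lem:input}). The rest of the argument concerns
one log-likelihood ratio, and needs no maximum-entropy lemma,
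single-letterization, or information-spectrum formula. Only textbook
inequalities and Helly's selection theorem are quoted.

Several ingredients are borrowed. Lemma~\ref{lem:code} is the on-off coding
argument of \cite{wwz,bloch} with a random ``on'' symbol; decoding against
the noise-only distribution follows \cite{bloch}. Exponential tilting
underlies the converses of \cite{blw,blw2}, and we apply it directly to the
whole block. Minimizing an energy and then using convexity on the gaps of the
support is a classical method of potential theory \cite{ms},
\cite[Section IV.1]{st}. Our contribution is Lemma~\ref{lem:input}, in
particular the change of variable that lets this method apply, and its use in
place of self-decomposability.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:GG} proves the
two bounds. Section~\ref{sec:memory} recovers the remaining theorem of
\cite{blw}, on Gaussian noise with memory. Section~\ref{sec:future} notes
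what the method leaves unanswered.

\section{General Setup}\label{sec:setup}

We use the model of \cite{blw}. The receiver and the eavesdropper both
observe
\begin{equation}\label{eq:channel}
Y_i=X_i+Z_i,\qquad i=1,\dots,n,
\end{equation}
with real inputs $X_i$ and noise $Z_i$. The message $M$ is uniform on a
finite set $\mathcal M$. A secret key of unrestricted length selects a random
code $\mathsf C$, known to the sender and the receiver. The message, the
code, and the noise are independent. The code is covert at level $\delta>0$
if
\begin{equation}\label{eq:covert}
\D(P_{Y^n}\|P_{Z^n})\le\delta,
\end{equation}
where $\D$ is the Kullback-Leibler divergence and $P_{Y^n}$ is averaged over
$M$ and $\mathsf C$. Let $K_n(\delta,\epsilon)$ be the largest
$\ln|\mathcal M|$ among such codes with average error probability at most
$\epsilon$, and let
\begin{equation}\label{eq:L}
L\triangleq\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}
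\frac{K_n(\delta,\epsilon)}{\sqrt{n\delta}}.
\end{equation}

As observed in \cite{blw}, $K_n$ is unchanged by an invertible affine map of
the noise. Indeed, if $Z^n=\mathbf B\tilde Z^n+\boldsymbol\mu$ with
$\mathbf B$ invertible, then the bijections
\begin{equation}\label{eq:affine}
x^n\mapsto\mathbf B^{-1}x^n,\qquad
y^n\mapsto\mathbf B^{-1}(y^n-\boldsymbol\mu)
\end{equation}
match codes for $Z^n$ with codes for $\tilde Z^n$, and they preserve both the
error probability and the divergence in \eqref{eq:covert}.

\section{Memoryless Generalized Gaussian Noise}\label{sec:GG}

In this section the $Z_i$ are independent and identically distributed
(i.i.d.), with density proportional to $e^{-|z|^p/(2\alpha^p)}$ for some
$p,\alpha>0$. By \eqref{eq:affine} we may rescale, so in all proofs the
density is
\begin{equation}\label{eq:density}
f(z)=c\,e^{-|z|^p},\qquad z\in\mathbb R,
\end{equation}
where $c$ is the normalizing constant. A linear substitution gives
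\begin{equation}\label{eq:mgf}
\E\bigl[e^{t|Z|^p}\bigr]=(1-t)^{-1/p},\qquad t<1,
\end{equation}
so $|Z|^p$ has mean $1/p$ and variance $1/p$. Both bounds use the
log-likelihood ratio
\begin{equation}\label{eq:llr}
\ell(x,y)\triangleq\ln\frac{f(y-x)}{f(y)}=|y|^p-|y-x|^p
\end{equation}
and its block version $\ell_n(x^n,y^n)\triangleq\sum_{i=1}^n\ell(x_i,y_i)$.

\subsection{An upper bound for every $p>0$}

\begin{theorem}\label{thm:upper}
For memoryless generalized Gaussian noise with any $p,\alpha>0$, and for all
$n\ge1$, $\delta>0$, and $0<\epsilon<1$,
\begin{equation}\label{eq:upper}
(1-\epsilon)K_n(\delta,\epsilon)\le\sqrt{2n\delta/p}+\delta+\ln2.
\end{equation}
In particular, $L\le\sqrt{2/p}$.
\end{theorem}

\begin{IEEEproof}
Take a covert code with error probability at most $\epsilon$. By Fano's
inequality and data processing \cite{ct},
\begin{align}
(1-\epsilon)\ln|\mathcal M|-\ln2
&\le I(M;Y^n|\mathsf C)\nonumber\\
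&\le I(X^n;Y^n)+\D(P_{Y^n}\|P_{Z^n})\nonumber\\
&=\E[\ell_n(X^n,Y^n)]\nonumber\\
&=\sum_{i=1}^n\E[|Y_i|^p]-\frac np.\label{eq:fano}
\end{align}
The Donsker-Varadhan inequality \cite{dv} states that
$\E_P[F]\le\D(P\|Q)+\ln\E_Q[e^F]$ for probability measures $P,Q$ and
measurable $F\ge0$. Take $P=P_{Y^n}$, $Q=P_{Z^n}$, and
$F(y^n)=t\sum_i|y_i|^p$ with $0<t<1$. By \eqref{eq:covert} and
\eqref{eq:mgf}, the last line of \eqref{eq:fano} is at most
\begin{equation}
\frac\delta t+\frac np\cdot\frac{-\ln(1-t)-t}{t}
\le\frac\delta t+\frac{n}{2p}\cdot\frac{t}{1-t}.
\end{equation}
When $t/(1-t)=\sqrt{2p\delta/n}$, the right-hand side equals
$\delta+\sqrt{2n\delta/p}$.
\end{IEEEproof}

\subsection{A matching lower bound for $0<p\le1$}

\begin{theorem}\label{thm:main}
For memoryless generalized Gaussian noise with $0<p\le1$ and any $\alpha>0$,
and for every $\delta>0$,
\begin{equation}
L=\sqrt{2/p}.
\end{equation}
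\end{theorem}

The proof uses two lemmas. The first evaluates a code that occasionally sends
a random symbol $V$ and is silent otherwise. The second chooses $V$. For a
bounded random variable $V$ independent of $Z$, put
\begin{equation}\label{eq:r}
r_V(y)\triangleq\E\bigl[e^{\ell(V,y)}\bigr]=\frac{\E[f(y-V)]}{f(y)}.
\end{equation}
Then $V+Z$ has density $r_Vf$. Hence $\E[r_V(Z)]=1$ and
\begin{align}
\Delta&\triangleq\cov\bigl(r_V(Z),|Z|^p\bigr)\nonumber\\
&=\E\bigl[|V+Z|^p-|Z|^p\bigr]=\E[\ell(V,V+Z)].\label{eq:Delta}
\end{align}

\begin{lemma}\label{lem:code}
Let $p>0$, and let $V$ be bounded. If the standard deviation $\chi$ of
$r_V(Z)$ is finite and positive, then
\begin{equation}\label{eq:corr}
L\ge\sqrt2\,\Delta/\chi=\rho\sqrt{2/p},
\end{equation}
where $\rho$ is the correlation coefficient of $r_V(Z)$ and $|Z|^p$.
\end{lemma}

\begin{IEEEproof}
The equality holds because $\var(|Z|^p)=1/p$. Since $L\ge0$, we may assume
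$\Delta>0$. Fix $0<\beta<\sqrt{2\delta}/\chi$, and for large $n$ set
\begin{equation*}
\theta=\frac{\beta}{\sqrt n},\quad
\tau=\beta\Delta\sqrt n-n^{1/3},\quad
|\mathcal M|=\Bigl\lfloor\frac{e^\tau}{n}\Bigr\rfloor.
\end{equation*}
Draw all symbols of all codewords independently. Each is a copy of $V$ with
probability $\theta$ and is $0$ otherwise. The outputs are then i.i.d.\ with
density $(1+\theta\phi)f$, where $\phi=r_V-1\ge-1$ satisfies
$\E[\phi(Z)]=0$ and $\E[\phi(Z)^2]=\chi^2$.

Taylor's theorem gives $(1+v)\ln(1+v)\le v+\frac{v^2}{2(1-\theta)}$ for
$v\ge-\theta$. Taking $v=\theta\phi(Z)$ and averaging, we get
\begin{equation}
\D(P_{Y^n}\|P_{Z^n})\le\frac{\beta^2\chi^2}{2(1-\theta)},
\end{equation}
so the code is covert for large $n$.

The decoder looks for a unique message whose codeword $x^n$ has
$\ell_n(x^n,Y^n)\ge\tau$. For the transmitted codeword, $\ell_n(X^n,Y^n)$ is
a sum of i.i.d.\ terms that vanish when $X_i=0$. It has mean
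$n\theta\Delta=\beta\Delta\sqrt n$ and variance at most
$n\theta\,\E[\ell(V,V+Z)^2]=O(\sqrt n)$. By Chebyshev's inequality, it falls
below $\tau$ with probability $O(n^{-1/6})$.

Any other codeword $\bar X^n$ is independent of $Y^n$, so
\begin{align}
\E\bigl[e^{\ell_n(\bar X^n,Y^n)}\bigr]
&=\bigl(\E[1+\theta\phi(Y_1)]\bigr)^n\nonumber\\
&=(1+\theta^2\chi^2)^n\le e^{2\delta}.
\end{align}
By Markov's inequality and the union bound, some wrong codeword reaches
$\tau$ with probability at most
$|\mathcal M|e^{2\delta-\tau}\le e^{2\delta}/n$. The error probability thus
tends to zero, and $L\ge\beta\Delta/\sqrt\delta$. Now let
$\beta\uparrow\sqrt{2\delta}/\chi$.
\end{IEEEproof}

\vspace{2mm}
To bring $\rho$ close to $1$, we make $r_V$ affine in $|y|^p$ on a long
interval.

\begin{lemma}\label{lem:input}
Let $0<p\le1$ and $A>0$. There are a random variable $V$ with $|V|\le A$ and
a constant $\kappa>0$ such that
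\begin{equation}\label{eq:input}
\kappa\,r_V(y)\le1+|y|^p,\qquad y\in\mathbb R,
\end{equation}
with equality for $|y|\le A$.
\end{lemma}

\begin{IEEEproof}
For $x,y\ge0$ define
\begin{equation*}
G(x,y)=\frac{f(y-x)+f(y+x)}2,\quad g(y)=(1+y^p)f(y).
\end{equation*}
The kernel $G$ is continuous and symmetric, and $g$ is strictly decreasing.

\emph{Step 1: Convexity.}
Fix $x\ge0$. We claim that $G(x,y)/f(y)$ is a convex function of $w=y^p$ on
each side of $y=x$. For $y>0$ with $y\ne x$, using
$\dd y/\dd w=y^{1-p}/p$, we find
\begin{align*}
\partial_w\ell(\pm x,y)&=1-\sgn(y\mp x)\,|1\mp x/y|^{p-1},\\
\partial_w^2\ell(\pm x,y)&=\pm C\,|y\mp x|^{p-2},
\end{align*}
where $C=\frac{1-p}{p}\,x\,y^{1-2p}\ge0$. Since $(e^\ell)''\ge\ell''e^\ell$,
\begin{align}
\partial_w^2\,\frac{2G(x,y)}{f(y)}
&=\partial_w^2\bigl(e^{\ell(x,y)}+e^{\ell(-x,y)}\bigr)\nonumber\\
&\ge Ce^{w}\bigl(\psi(|y-x|)-\psi(y+x)\bigr),\label{eq:convex}
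\end{align}
where $\psi(t)=t^{p-2}e^{-t^p}$. The last expression is nonnegative because
$\psi$ is decreasing.

\emph{Step 2: Choice of the mixture.}
Over finite nonnegative measures $\nu$ on $[0,A]$, minimize
\begin{equation}
J(\nu)=\iint G\,\dd\nu\,\dd\nu-2\int g\,\dd\nu.
\end{equation}
A measure of mass $m$ has $J\ge f(2A)m^2-2g(0)m$, so a minimizing sequence
has bounded mass. As $J$ is continuous under weak convergence, Helly's
selection theorem gives a minimizer $\nu$. Let $S$ be its support, and define
the continuous function
\begin{equation}
u(y)=\int G(x,y)\,\nu(\dd x),\qquad y\ge0.
\end{equation}
Adding a mass $t>0$ at $y\in[0,A]$ changes $J$ by $2t(u(y)-g(y))+O(t^2)$, so
$u(y)\ge g(y)$. In particular, $\nu\ne0$. Also, $t\mapsto J(t\nu)$ is minimal
at $t=1$, so $\int(u-g)\,\dd\nu=0$. Therefore
\begin{equation}\label{eq:kkt}
u\ge g\ \text{ on }[0,A],\qquad u=g\ \text{ on }S.
\end{equation}

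\emph{Step 3: $u\le g$ on $[0,\infty)$.}
Let $a=\min S$. Since $f$ is convex on $[0,\infty)$, we have
$G(x,0)=f(x)\le G(x,a)$ for $x\ge a$. Thus $g(0)\le u(0)\le u(a)=g(a)$, which
forces $a=0$.

Every component of $[0,\infty)\setminus S$ is therefore either an interval
with both endpoints in $S$, or the half-line $(b,\infty)$ with $b=\max S$.
On each component, $u/f$ is convex in $w$ by Step~1. On $S$ it equals the
affine function $g/f=1+w$. Hence $u/f\le1+w$ on the bounded components.

Moreover, $u/f$ is bounded, because $\ell(\pm x,y)\le x^p\le A^p$ for
$x\in S$, by subadditivity of $t\mapsto t^p$. A bounded convex function on
$(b^p,\infty)$ is nonincreasing, so on the last component
$u/f\le1+b^p\le1+w$.

Finally, let $\kappa=\nu([0,A])$, draw $|V|$ from $\nu/\kappa$, and give $V$
an independent uniform sign. Then $\kappa\,r_V(y)=u(|y|)/f(y)$, and the lemma
follows from Step~3 and \eqref{eq:kkt}.
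\end{IEEEproof}

\vspace{2mm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For each $A$, take $V$ and $\kappa$ from Lemma~\ref{lem:input}. By
\eqref{eq:input} and dominated convergence, $\kappa\,r_V(Z)\to1+|Z|^p$ in
mean square as $A\to\infty$. So Lemma~\ref{lem:code} applies for large $A$,
and $\rho\to1$. This gives $L\ge\sqrt{2/p}$, and Theorem~\ref{thm:upper}
gives the reverse inequality.
\end{IEEEproof}

\vspace{2mm}
\begin{remark}
Dilating $f$ moves it in the direction $-(yf)'=(p|y|^p-1)f$, so
Lemma~\ref{lem:input} can be read as a truncated, first-order substitute for
self-decomposability. An exact first-order criterion for
self-decomposability, in terms of characteristic functions, appears in
\cite[Theorem 1.3]{wy}. It is not used above.
\end{remark}

\section{Gaussian Noise With Memory}\label{sec:memory}

Lemma~\ref{lem:code} also gives the AWGN constant of \cite{wwz}, and with it
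\cite[Theorem 1]{blw}.

\begin{theorem}\label{thm:gauss}
If, for every $n$, $Z^n$ is Gaussian with an arbitrary mean and a positive
definite covariance matrix, then $L=1$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:affine}, we may assume i.i.d.\ noise with density
\eqref{eq:density} and $p=2$. Theorem~\ref{thm:upper} gives $L\le1$. Let $V$
be uniform on $\{-a,a\}$ with $a>0$. Then $r_V(y)=e^{-a^2}\cosh(2ay)$, so
$\chi^2=\cosh(2a^2)-1=2\sinh^2(a^2)$, while $\Delta=a^2$ by \eqref{eq:Delta}.
Lemma~\ref{lem:code} gives $L\ge a^2/\sinh(a^2)$, which tends to $1$ as
$a\downarrow0$.
\end{IEEEproof}

\vspace{2mm}
\begin{remark}
By \eqref{eq:affine}, Theorems~\ref{thm:upper} and~\ref{thm:main} likewise
extend, for the same ranges of $p$, to invertible linear images of i.i.d.\
generalized Gaussian vectors. This is \cite[Remark 1]{blw}.
\end{remark}

\section{Future Work}\label{sec:future}

Like \cite{blw}, this paper does not determine $L$ for $p>1$, $p\ne2$.
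Theorem~\ref{thm:upper} and Lemma~\ref{lem:code} hold in that range, but the
proof of Lemma~\ref{lem:input} does not; for instance, the factor $C$ in
\eqref{eq:convex} changes sign. A natural next step is to find the supremum
of the correlation $\rho$ in \eqref{eq:corr} for these shapes.

\begin{thebibliography}{99}

\bibitem{bash}
B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication
with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel.
Areas Commun.}, vol.~31, no.~9, pp.~1921--1930, 2013.

\bibitem{wwz}
L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication
with low probability of detection,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, no.~6, pp.~3493--3503, 2016.

\bibitem{bloch}
M.~R. Bloch, ``Covert communication over noisy channels: A resolvability
perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5,
pp.~2334--2354, 2016.

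\bibitem{blw}
C.~Bouette, L.~Luzzi, and L.~Wang, ``Covert communication over two types of
additive noise channels,'' arXiv:2303.11697, 2023.

\bibitem{dytso}
A.~Dytso, R.~Bustin, H.~V. Poor, and S.~Shamai, ``Analytical properties of
generalized Gaussian distributions,'' \emph{J. Stat. Distrib. Appl.},
vol.~5, art.~6, 2018.

\bibitem{bondesson}
L.~Bondesson, \emph{Generalized Gamma Convolutions and Related Classes of
Distributions and Densities}, Lecture Notes in Statistics, vol.~76.
Springer, 1992.

\bibitem{blw2}
C.~Bouette, L.~Luzzi, and L.~Wang, ``Covert communication over
additive-noise channels,'' arXiv:2402.16475, 2024.

\bibitem{ms}
H.~N. Mhaskar and E.~B. Saff, ``Where does the sup norm of a weighted
polynomial live?'' \emph{Constr. Approx.}, vol.~1, pp.~71--91, 1985.

\bibitem{st}
E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}.
Springer, 1997.

\bibitem{ct}
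T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory},
2nd~ed. Wiley, 2006.

\bibitem{dv}
M.~D. Donsker and S.~R.~S. Varadhan, ``Asymptotic evaluation of certain
Markov process expectations for large time, I,'' \emph{Comm. Pure Appl.
Math.}, vol.~28, pp.~1--47, 1975.

\bibitem{wy}
M.~Wang and S.~Yin, ``Self-decomposability of $\alpha$-Cauchy
distributions,'' arXiv:2609.18536, 2026.

\end{thebibliography}

\end{document}
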